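# Minimising a Maximum Mean Discrepancy in almost linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probability measure $\mu$ is often quantised by minimising a Maximum Mean Discrepancy (MMD) over measures carried by $C$ candidate points. After $n$ steps, kernel herding has used $O(nC)$ operations and is within $O(1/n)$ of the smallest squared MMD. Greedy methods with a proven optimal rate cost $O(n^2C)$. We show that for Matérn kernels of any smoothness, in any fixed dimension $d$, the minimum over all probability weights can be reached to accuracy $\varepsilon$ in $C(\log C)^{O(1)}e^{O(\sqrt{\log(1/\varepsilon)})}$ expected operations. Nothing is assumed about $\mu$, the positions of the candidates or the conditioning of the kernel matrix. It follows that $n^{o(1)}C(\log C)^{O(1)}$ operations produce $n$ nested designs with positive weights and the optimal excess error $O(n^{-2s/d})$, where $s$ is the Sobolev order of the kernel. For each individual target, these designs match, up to a constant, the best design that is smaller by a logarithmic factor. For general continuous kernels, we show that a simple vertex-exchange method has excess error $o(1/n)$ at the cost of herding.

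**Keywords.** Maximum Mean Discrepancy; quantisation; Matérn kernel; quadratic programming; treewidth; nested designs; vertex exchange

## 1 Introduction and motivation

**Background.** Pronzato (2021) compares greedy methods for MMD minimisation on a set of $C$ candidates. His bounds for the squared MMD take the form $M_C^2+O(1/n)$, up to a logarithm for uniform weights. Here $M_C^2$ is the value of a dense, ill-conditioned Quadratic Programming (QP) problem in $C$ variables. His experiments show a trade-off. Kernel herding is cheap, with cost $O(nC)$. Sequential Bayesian Quadrature (SBQ) is more accurate, but it costs $O(n^2C)$ and may give negative weights. He closes by asking for methods that select several points at a time without a combinatorial search.

**Claims and outline of the method.** For Matérn kernels the trade-off disappears asymptotically: the full QP problem can be solved to any inverse-polynomial accuracy in $C^{1+o(1)}$ operations (Theorem 1). Nested designs with the optimal rate, and near-optimal for the given target, can then be read off its solution (Theorem 2).

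The main idea is to split each candidate into several copies, using a few smooth partitions of unity at widely separated scales. The copies are organised in a tree. This splitting respects positivity constraints, and it distorts the energy by a constant factor per scale, however far apart the scales are. The QP problem is thereby reduced to a short sequence of linear programs of small treewidth.

We also give an elementary method that applies to all continuous characteristic kernels on compact sets (Theorem 3).

**Paper organisation.** Section 2 fixes the setting and reviews earlier work. Sections 3, 4 and 5 each analyse one algorithm, and Section 6 concludes. Appendix A contains the energy estimates and Appendix B the proofs of the theorems.

## 2 MMD minimisation over a finite candidate set

### 2.1 Energy, potential and Sobolev kernels

For a bounded positive definite kernel $K$ and a finite signed measure $\sigma$, the energy and the potential are
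$$\mathcal E_K(\sigma)=\iint K\,d\sigma\,d\sigma,\qquad P_{K,\sigma}(x)=\int K(x,x')\,d\sigma(x'),$$
and $\mathsf{MMD}^2_K(\mu,\xi)=\mathcal E_K(\xi-\mu)$.

Let $\mathscr X_C$ be a set of $C\ge2$ candidates, with kernel matrix $\mathbf K_C$. Let $\xi_*^C$ minimise the MMD among probability measures on $\mathscr X_C$, and let $M_C$ be the minimum value. Put
$$\Delta_C(\xi)=\mathsf{MMD}^2_K(\mu,\xi)-M_C^2,\qquad g_\xi=P_{K,\xi}-P_{K,\mu}.$$
Expanding the square gives
$$\Delta_C(\xi+\sigma)=\Delta_C(\xi)+2\int g_\xi\,d\sigma+\mathcal E_K(\sigma).\tag{1}$$
Apply (1) at $\xi_*^C$, where the linear term is nonnegative in feasible directions, and then at $\xi$. This shows that every probability measure $\xi$ on $\mathscr X_C$ satisfies
$$\mathcal E_K(\xi-\xi_*^C)\le\Delta_C(\xi)\le2\int g_\xi\,d(\xi-\xi_*^C).\tag{2}$$

Fix $s>d/2$ and put $\nu=s-d/2$. For $\ell>0$, define
$$E_\ell(\sigma)=\int_{\mathbb R^d}(\ell^{-2}+|\omega|^2)^{-s}\,|\widehat\sigma(\omega)|^2\,d\omega .$$
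This is the energy for a Matérn kernel of smoothness $\nu$ and range $\ell$. It increases with $\ell$. With $|\sigma|$ the total variation and $c_0=\int(1+|\omega|^2)^{-s}d\omega$, we have
$$E_\ell(\sigma)\le c_0\,\ell^{2\nu}|\sigma|^2.\tag{3}$$
We call $K$ a *Sobolev kernel of order $s$* if, for some known $\kappa\ge1$ and all $\sigma$,
$$\kappa^{-1}E_1(\sigma)\le\mathcal E_K(\sigma)\le\kappa E_1(\sigma).\tag{4}$$
This means that its reproducing kernel Hilbert space is $H^s(\mathbb R^d)$, with an equivalent norm. Stationarity is not required.

### 2.2 Earlier constructions

*Greedy methods.* Bounds of order $1/n$, up to logarithms, are given by Teymur et al. (2021) and Pronzato (2021). Building on Li and Siegel (2024), Karvonen and Santin (2026) obtain the squared error $O(n^{-2s/d})$ for the $f$-greedy rule, and for SBQ when $\mu$ is doubling and its support satisfies a cone condition. Their target is carried by the search set. Their weights are signed and are all recomputed at each step.

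*Compression.* Recombination (Litterer and Lyons, 2012; Hayakawa et al., 2022) and kernel thinning (Dwivedi and Mackey, 2024) reduce the support of a known discrete measure. They inherit the error of that measure, and $\xi_*^C$ is not known. Li et al. (2024) therefore precede compression by a debiasing step, which rests on greedy or low-rank approximations.

*Fast solvers.* Schäfer et al. (2021) factorise kernel matrices in near-linear time. Their guarantees concern Green's functions of elliptic differential operators at homogeneously distributed points, and no inequality constraints are involved. With such constraints, almost linear time is known for graph Laplacians (Chen et al., 2021), and for matrices of small rank or treewidth, which covers certain Gaussian kernel matrices (Gu et al., 2025). A Matérn matrix has numerical rank polynomial in $1/\varepsilon$, and even a nearest-neighbour grid has treewidth of order $C^{1-1/d}$. We know of no earlier almost-linear bound for the constrained Matérn problem.

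### 2.3 Notation

The letter $c$ and the symbol $O(\cdot)$ hide constants that depend only on $d$, $s$ and $\kappa$. An operation on real numbers has unit cost, as does one evaluation of an elementary function, of a kernel or of $P_{K,\mu}$. The target is accessed only through the values of $P_{K,\mu}$ on $\mathscr X_C$.

We write $k=\lceil s\rceil$ and $D=k^d$. We denote by $\Pi$ the $D$-dimensional space of polynomials of degree less than $k$ in each variable. Throughout, $0<\varepsilon\le1/3$ and $L=\log(1/\varepsilon)$.

**Table 1.** Excess error and cost of $n$ steps for a Matérn kernel on the unit cube. In the third row, $d\geq2$, $a=\min\{\nu,1/2\}$, and the bound holds in expectation.

| Method | Weights | Bound on $\Delta_C$ | Cost | Source |
|---|---|---|---|---|
| Herding, greedy MMD | positive | $O(1/n)$ | $O(nC)$ | Pronzato (2021) |
| $f$-greedy, when $M_C=0$ | signed | $O(n^{-2s/d})$ | $O(n^2C)$ | Karvonen and Santin (2026) |
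| Algorithm 3 | positive | $O(n^{-s/(s-a)})$ | $O(nC)$ | Theorem 3 |
| Algorithms 1 and 2 | positive | $O(n^{-2s/d})$ | $n^{o(1)}C(\log C)^{c}$ | Theorems 1 and 2 |

## 3 Performance analysis of multilevel exchange

### 3.1 Splitting the candidates along a forest

Fix a smooth function $\varphi\ge0$ that vanishes outside $(-1,1)^d$ and satisfies $\sum_{z\in\mathbb Z^d}\varphi(\cdot-z)=1$. Take integers $b\ge2$ and $T\ge1$, and put $h_j=b^{-j}$.

A *node of depth $j\in\{0,\dots,T\}$* is a sequence $v=(z_0,\dots,z_j)$ in $\mathbb Z^d$ such that
$$\Phi_v(x)=\prod_{i=0}^j\varphi(x/h_i-z_i)$$
is positive at some candidate. We write $|v|=j$ and attach to $v$ the cube $Q_v=h_j(z_j+[-1,1]^d)$. Its children, written $v'\prec v$, are the nodes that extend it by one term.

Two nodes with the same cube but different ancestors are kept distinct. The nodes therefore form a forest, although their cubes overlap. Each node has $O(b^d)$ children, and there are at most $2^{d(j+1)}C$ nodes of depth $j$. On $\mathscr X_C$, the functions $\Phi_v$ of a given depth sum to one, and $\Phi_v=\sum_{v'\prec v}\Phi_{v'}$ when $|v|<T$.

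Let $\xi=\sum_xw_x\delta_x$ be the current probability measure. Each leaf $v$ proposes its own new weight $y_{v,x}$ for each candidate $x$ with $\Phi_v(x)>0$. We call $y=(y_{v,x})$ *admissible* if
$$0\le y_{v,x}\le1,\qquad\sum_{v,x}\Phi_v(x)\,y_{v,x}=1.\tag{5}$$
Define
$$\sigma_v=\sum_x\Phi_v(x)(y_{v,x}-w_x)\,\delta_x\ \ (|v|=T),\qquad\sigma_v=\sum_{v'\prec v}\sigma_{v'}\ \ (|v|<T),\qquad\sigma(y)=\sum_{|v|=0}\sigma_v .$$
The weight of $\xi+\sigma(y)$ at $x$ is an average of the proposals $y_{v,x}$. For admissible $y$, the measure $\xi+\sigma(y)$ is thus a probability measure, and
$$\sum_{|v|=T}|\sigma_v|\le2.\tag{6}$$

Let $J_v\sigma_v$ be the signed measure on a regular grid of $k^d$ points of $Q_v$ that has the same integrals as $\sigma_v$ on $\Pi$. Our substitute for the energy of $\sigma(y)$ is
$$S(y)=\sum_{|v|<T}E_{h_{|v|}}\Big(\sum_{v'\prec v}J_{v'}\sigma_{v'}\Big).\tag{7}$$
In (7), a subtree interacts with the rest of the forest through only $D$ numbers.

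### 3.2 The algorithm

Below, $A\ge1$ is the constant of Lemma 1 in Appendix A. It depends only on $d$ and $s$.

**Algorithm 1** (multilevel exchange)

1. Set $T=\lceil\sqrt L\,\rceil$, $\Lambda=\kappa(2A)^{T+2}$ and $\eta=\varepsilon/(20\Lambda^2)$. Let $b\ge2$ be the smallest integer with $4c_0\Lambda b^{-2\nu T}\le\eta$.
2. Build the forest, and let $\xi$ be uniform on $\mathscr X_C$.
3. Repeat $\lceil2\Lambda^2\log(1+8\kappa c_0/\varepsilon)\rceil$ times:
   - compute $g$ with $|g-g_\xi|\le\eta/4$ on $\mathscr X_C$;
   - find an admissible $y$ that minimises $2\int g\,d\sigma(y)+\Lambda\widetilde S(y)$ to within $\eta$;
   - replace $\xi$ by $\xi+\sigma(y)$.
4. Return $\xi$.

Here $\widetilde S$ is a convex piecewise linear function, constructed in Appendix B, such that for all admissible $y$
$$S(y)\le\widetilde S(y)\le2S(y)+\eta/\Lambda.\tag{8}$$

**Theorem 1.** *Let $K$ be a Sobolev kernel of order $s>d/2$. For every probability measure $\mu$ and every finite $\mathscr X_C\subset\mathbb R^d$, Algorithm 1 returns a probability measure $\xi$ on $\mathscr X_C$ with*
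$$\mathsf{MMD}^2_K(\mu,\xi)\le M_C^2+\varepsilon .$$
*It can be run with $e^{O(\sqrt L)}$ products of $\mathbf K_C$ with a vector and an expected number*
$$O\Big(C\,(\log C)^c\,e^{c\sqrt{\log(1/\varepsilon)}}\Big)\tag{9}$$
*of other operations. If $K$ is a Matérn kernel with $K(x,x)=1$, then (9) bounds the total cost, and the constants do not depend on the range of $K$.*

The proof is in Appendix B. For $\varepsilon=C^{-q}$ with $q$ fixed, (9) is $C^{1+o(1)}$, while reading the input already takes $C$ operations.

**Remark 1.** Stable splittings with a polynomial coarse space are classical in domain decomposition (Toselli and Widlund, 2005), and Tai (2003) splits the constraints of variational inequalities in a related way. Balancing a loss per level against the size of a level is a familiar device in graph algorithms; see Sherman (2013). What is new here is the unfolding of overlapping cubes into a forest, which makes the solver of Dong et al. (2021) applicable. The overlap is needed because multiplication by the indicator of a cube is unbounded for the energy $E_1$.

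**Remark 2.** The proof also applies to the minimisation of $w^\top\mathbf K_Cw-2p^\top w$ over a box, with or without a constraint on $\sum_xw_x$. One imposes on $y_{v,x}$ the bounds that apply to $w_x$. Suppose that these bounds and the entries of $p$ are at most $R\ge1$ in absolute value, and that a feasible point at distance $1/R$ from the faces of the box is given. Only three quantities change: the bound (6), the initial gap and the interior point of the linear program. They are controlled by powers of $CR$, so (9) holds with $\log(CR/\varepsilon)$ in place of $\log(1/\varepsilon)$. This covers the dual problem of a support vector machine with a Matérn kernel. It also covers the unconstrained Bayesian quadrature weights whenever they are polynomially bounded.

## 4 Performance analysis of greedy refinement

We now extract nested designs from the output $\xi$ of Algorithm 1. Assume $\mathscr X_C\subset[0,1)^d$. For a half-open dyadic cube $Q\subset[0,1)^d$ of side $\ell(Q)$, define the score
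$$e(Q)=\xi(Q)^2\,\ell(Q)^{2\nu}.$$
Compute $g$ with $|g-g_\xi|\le\varepsilon$ on $\mathscr X_C$. To *reduce* a positive measure is to replace it by a positive measure, carried by at most $D+1$ of its atoms, with the same integrals on $\Pi$ and on $g$. Carathéodory's elimination does this in $O(1)$ operations per atom.

**Algorithm 2** (greedy refinement)

1. Set $H=\lceil\log_2(1/\varepsilon)/(2\nu)\rceil$. Consider only the dyadic cubes of depth at most $H$ with $\xi(Q)>0$.
2. At depth $H$, let $\xi^Q$ be a reduction of $\xi|_Q$. Going upwards, let $\xi^Q$ be a reduction of $\sum_{Q'\prec Q}\xi^{Q'}$, the sum over the children of $Q$.
3. List the cubes of depth less than $H$ as $Q_1,Q_2,\dots$, in order of decreasing score.
4. Set $\xi_0=\xi^{Q_1}$ and $\xi_n=\xi_{n-1}-\xi^{Q_n}+\sum_{Q'\prec Q_n}\xi^{Q'}$. Once the list is exhausted, set $\xi_n=\xi_{n-1}$.

A cube has a larger score than its children, so $Q_1=[0,1)^d$ and each step refines a partition. Given $g$, the whole sequence, stored as a list of weight changes, costs $O(CH\log(CH))$ operations.

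**Theorem 2.** *Let $K$ be a Sobolev kernel of order $s$, let $\Delta_C(\xi)\le\varepsilon$, and put $m=2^d(D+1)$. The $\xi_n$ are probability measures on $\mathscr X_C$ with nested supports. For $n\ge1$, the measure $\xi_n$ has at most $mn$ atoms, differs from $\xi_{n-1}$ in at most $m$ weights, and satisfies*
$$\mathsf{MMD}_K^2(\mu,\xi_n)\le M_C^2+c\,(n^{-2s/d}+\varepsilon).\tag{10}$$
*Moreover, for every signed measure $\xi'$ with at most $n/(3^dH)$ atoms, placed anywhere in $\mathbb R^d$,*
$$\Delta_C(\xi_n)\le c\,\big[\mathcal E_K(\xi'-\xi_*^C)+\varepsilon\big].\tag{11}$$

Taking $\varepsilon=n^{-2s/d}/3$ gives the last row of Table 1. The exponent in (10) cannot be improved. Indeed, for $\mu$ uniform on the cube, every $n$-point measure has squared MMD at least of order $n^{-2s/d}$ (Novak, 1988), while $M_C$ can be made arbitrarily small.

If $\xi'$ is a probability measure on $\mathscr X_C$, then (2) and (11) give
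$$\Delta_C(\xi_n)\le c\,[\Delta_C(\xi')+\varepsilon].$$
Thus $O(q\log(1/\varepsilon))$ steps match an exhaustive search over all $q$-point designs and their weights, up to a constant factor and an additive $O(\varepsilon)$.

**Remark 3.** The refinement rule and the counting argument behind (10) follow Birman and Solomyak (1967), and local recombination appears in Litterer and Lyons (2012). Theorem 1 supplies the measure to which they are applied. Preserving the integral of $g$ keeps the factor in front of $M_C^2$ equal to one.

## 5 Performance analysis of vertex exchange

Pronzato (2021, Remark 1) expects vertex exchange (Böhning, 1986) to converge like herding with line search. We show that it improves on the rate $1/n$ when the receiving point is chosen by the actual decrease of the MMD, as in the working-set rule of Fan et al. (2005). Write $\rho^2(x,x')=\mathcal E_K(\delta_x-\delta_{x'})$.

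**Algorithm 3** (randomised vertex exchange). Start from a Dirac measure $\xi_1$ on $\mathscr X_C$. At iteration $t$, put $N=\lceil t/12\rceil$ and obtain $\xi_{t+1}$ from $\xi_t=\sum_xw_x\delta_x$ as follows.

1. Draw $x$ from the support with probability $\frac12(w_x+1/|\operatorname{supp}\xi_t|)$.
2. Move a mass $\alpha\in[0,w_x]$ from $x$ to $x'\in\mathscr X_C$, choosing $(\alpha,x')$ to minimise the MMD.
3. If there are now $N+1$ atoms, call *light* those of weight at most $2/(N+1)$. Draw a light atom uniformly and find the other light atom nearest to it for $\rho$. Merge the two at whichever of their locations gives the smaller MMD.

The best $\alpha$ for each $x'$ is explicit by (1). An iteration, including the update of $g_\xi$, therefore costs $O(C)$.

**Theorem 3.** *Let $K$ be a continuous characteristic kernel on a compact metric space. Uniformly in $\mu$ and $\mathscr X_C$, Algorithm 3 satisfies $\mathsf E\,\Delta_C(\xi_n)=o(1/n)$. If $K$ is a Sobolev kernel restricted to $[0,1]^d$ and $d\ge2$, then*
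$$\mathsf E\,\Delta_C(\xi_n)\le c\,n^{-s/(s-a)},\qquad a=\min\{\nu,1/2\}.$$

For $\nu\le1/2$, which includes the exponential kernel, this is the optimal rate $n^{-2s/d}$.

## 6 Conclusions

For Matérn kernels, optimal probability weights and nested designs with the optimal rate can be computed in almost linear time, for every target and every candidate set.

Theorem 1 is an asymptotic statement in exact arithmetic. Its constants grow quickly with $d$ and $s$, and we have not implemented Algorithm 1. Tensor products of one-dimensional Matérn kernels do not satisfy (4) when $d\ge2$, and of our results only the first part of Theorem 3 applies to them. We leave open whether they admit an almost linear algorithm, and whether (9) can be made polylogarithmic in $1/\varepsilon$.

## Appendix A: energy estimates

**Lemma 1.** *There is $A=A(d,s)\ge1$ with the following property. Let $0<h\le\ell$. For $z\in\mathbb Z^d$, put $\varphi_z=\varphi(\cdot/h-z)$, and let $J_z$ be the operator of Section 3.1 for the cube $Q_z=h(z+[-1,1]^d)$. For every finitely supported $\sigma$, and every finite family of signed measures $\sigma_z$ carried by $Q_z$,*
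$$\sum_zE_h(\varphi_z\sigma)\le A\,E_h(\sigma),\tag{12}$$
$$E_h\Big(\sum_z\sigma_z\Big)\le A\sum_zE_h(\sigma_z),\tag{13}$$
$$E_\ell\Big(\sum_z(\sigma_z-J_z\sigma_z)\Big)\le A\sum_zE_h(\sigma_z).\tag{14}$$

The essential point is that $A$ does not depend on $\ell/h$.

*Proof.* Dilating the measures and the ranges by a common factor multiplies all energies by the same number, so we may take $h=1$. Up to a constant, $E_\ell^{1/2}$ is the norm dual to
$$f\mapsto\Big(\int(\ell^{-2}+|\omega|^2)^s|\widehat f|^2\,d\omega\Big)^{1/2}.$$
For $\ell=1$ this is the $H^s$ norm. For every $\ell$ it is at least $[f]:=(\int|\omega|^{2s}|\widehat f|^2d\omega)^{1/2}$.

Let $\psi_z$ be the translates of a smooth function equal to one on $[-1,1]^d$ and supported in $[-2,2]^d$. Consider the maps
$$(f_z)\mapsto\sum_z\varphi_zf_z\ \text{ from }\ell_2(H^t)\text{ to }H^t,\qquad f\mapsto(\psi_zf)\ \text{ from }H^t\text{ to }\ell_2(H^t).$$
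They are bounded for $t=0$ and $t=k$, by the Leibniz rule and bounded overlap. By interpolation they are bounded for $t=s$. Inequalities (12) and (13) now follow by duality from
$$\sum_z\int f_z\,d(\varphi_z\sigma)=\int\sum_z\varphi_zf_z\,d\sigma,\qquad\sum_z\int f\,d\sigma_z=\sum_z\int\psi_zf\,d\sigma_z .$$

For (14), let $I_zf\in\Pi$ interpolate $f$ on the grid of $Q_z$. Then
$$\int f\,d(\sigma_z-J_z\sigma_z)=\int\psi_z(f-I_zf)\,d\sigma_z .$$
By duality and the Cauchy–Schwarz inequality, it suffices to prove
$$\sum_z\|\psi_z(f-I_zf)\|_{H^s}^2\le c\,[f]^2.\tag{15}$$
Write $f=f_0+f_1$, where $\widehat f_0$ is the restriction of $\widehat f$ to $|\omega|\le1$.

We have $\|f_1\|_{H^s}\le c[f]$. Since $s>d/2$,
$$\|\psi_zI_zf_1\|_{H^s}\le c\,\|\psi_zf_1\|_\infty\le c\,\|\psi_zf_1\|_{H^s}.$$
The boundedness of the second map thus gives (15) for $f_1$.

For $f_0$, the operator $I_z$ reproduces polynomials of degree less than $k$, and $k\ge s>d/2$. The Bramble–Hilbert lemma gives
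$$\|\psi_z(f_0-I_zf_0)\|_{H^k}\le c\,\|\nabla^kf_0\|_{L^2(z+[-2,2]^d)}.$$
The squares of the right-hand sides sum to at most $c\int_{|\omega|\le1}|\omega|^{2k}|\widehat f|^2d\omega\le c[f]^2$. ∎

**Lemma 2.** *Let $\Lambda=\kappa(2A)^{T+2}$. Every admissible $y$ satisfies*
$$\mathcal E_K(\sigma(y))\le\Lambda\big[S(y)+4c_0b^{-2\nu T}\big].\tag{16}$$
*If $y_{v,x}$ does not depend on $v$, then also*
$$S(y)\le\Lambda\,\mathcal E_K(\sigma(y)).\tag{17}$$

*Proof.* Put $e_j=\sum_{|v|=j}E_{h_j}(\sigma_v)$, and let $S_j$ be the part of (7) with $|v|=j$. Apply (14), with $h=h_{j+1}$ and $\ell=h_j$, to the children of each node of depth $j$. With the triangle inequality, this gives
$$e_j\le2S_j+2Ae_{j+1},\qquad S_j\le2e_j+2Ae_{j+1}.\tag{18}$$
Iterating the first inequality yields $e_0\le(2A)^T(S(y)+e_T)$. By (3) and (6), $e_T\le4c_0b^{-2\nu T}$. By (4) and (13), $\mathcal E_K(\sigma(y))\le\kappa Ae_0$. This proves (16).

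If $y_{v,x}$ does not depend on $v$, then $\sigma_v=\Phi_v\,\sigma(y)$ at every node. Inequality (12) and $E_{h_{j+1}}\le E_{h_j}$ give $e_0\le AE_1(\sigma(y))$ and $e_{j+1}\le Ae_j$. The second inequality in (18) then yields $S(y)\le4TA^{T+2}E_1(\sigma(y))$. Since $4T\le2^{T+2}$, (17) follows from (4). ∎

## Appendix B: proofs

We use two algorithmic facts. The first is quoted. The second is the fast multipole method (Greengard and Rokhlin, 1987; Fong and Darve, 2009), in the form that we need.

**Lemma 3** (Dong et al., 2021, Theorem 1.1). *Consider the linear program $\min\{\mathbf c^\top\mathbf x:\mathbf B\mathbf x=\mathbf b,\ \mathbf l\le\mathbf x\le\mathbf u\}$ in $N$ variables, with $\mathbf B$ of full row rank. Join two rows of $\mathbf B$ when some column is nonzero in both, and suppose that a tree decomposition of this graph, of width $\tau$, is given. Suppose that some feasible point satisfies $\mathbf l+r\le\mathbf x\le\mathbf u-r$, and put $R=\|\mathbf u-\mathbf l\|_2$. Then, for $0<\delta\le1/2$, a feasible point whose value is within $\delta\|\mathbf c\|_2R$ of the minimum can be found in expected time $\widetilde O(N\tau^2\log(R/(\delta r)))$, where $\widetilde O$ hides polylogarithmic factors.*

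**Lemma 4.** *Let $K$ be a Matérn kernel with $K(x,x)=1$, let $\xi$ be a probability measure on $\mathscr X_C$, and let $0<\delta\le1/3$. Then $P_{K,\xi}$ can be computed on $\mathscr X_C$, with error at most $\delta$, in $O(C\log^c(C/\delta))$ operations.*

*Proof.* Rescale so that the range is one. Use dyadic cubes whose sides go from order $\log(1/\delta)$ down to $\delta^c$, and call two cubes of the same side adjacent if their closures meet. Each pair of candidates falls into exactly one of three cases.

If their largest cubes are not adjacent, replace $K$ by $0$. If their smallest cubes are adjacent, replace $K$ by $1$. In both cases the error is at most $\delta$, by the exponential decay and the Hölder continuity of $K$.

Otherwise there is a unique level at which their cubes are not adjacent but have adjacent parents. The kernel is a probability mixture of the functions $e^{-t|x-x'|^2}$, $t>0$. It therefore extends holomorphically, with modulus at most one, to the region $\operatorname{Re}\sum_i(x_i-x_i')^2>0$. This region contains a complex neighbourhood of the product of the two cubes, of radius proportional to their side. Tensor Chebyshev interpolation of degree $O(\log(1/\delta))$ then gives a separated approximation of rank $O(\log^d(1/\delta))$ with error at most $\delta$.

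There are $O(\log(1/\delta))$ levels, and each occupied cube interacts with $O(1)$ others. ∎

*Proof of Theorem 1.* The parameters $\Lambda$, $b$ and $2^{dT}$, and the number of iterations, are all $e^{O(\sqrt L)}$. The forest has $Ce^{O(\sqrt L)}$ nodes, and there are $Ce^{O(\sqrt L)}$ variables $y_{v,x}$. The forest is built by listing the nodes of each candidate and sorting.

*(i) Convergence.* Let $y$ be the point found in one iteration, and let $w^*$ denote the weights of $\xi_*^C$. Put
$$\alpha=\frac1{2\Lambda^2},\qquad y'_{v,x}=w_x+\alpha(w^*_x-w_x).$$
Then $y'$ is admissible, it does not depend on $v$, and $\sigma(y')=\alpha(\xi_*^C-\xi)$. By (6), replacing $g_\xi$ by $g$ changes the linear term in (1) by at most $\eta$. We use, in turn, (16) and (8), the near-optimality of $y$, (8) and (17), and finally (1):
$$\begin{aligned}
\Delta_C(\xi+\sigma(y))-\Delta_C(\xi)
&\le2\int g\,d\sigma(y)+\Lambda\widetilde S(y)+2\eta\\
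&\le2\int g\,d\sigma(y')+\Lambda\widetilde S(y')+3\eta\\
&\le2\alpha\int g_\xi\,d(\xi_*^C-\xi)+2\Lambda^2\alpha^2\,\mathcal E_K(\xi_*^C-\xi)+5\eta\\
&=-\alpha\,\Delta_C(\xi)+5\eta .
\end{aligned}$$
Initially $\Delta_C(\xi)\le4\kappa c_0$, by (3) and (4). After $I$ iterations,
$$\Delta_C(\xi)\le4\kappa c_0e^{-\alpha I}+10\Lambda^2\eta,$$
which is at most $\varepsilon$ for the prescribed $I$.

*(ii) The linear program.* Let $m_v\in\mathbb R^D$ be the vector of weights of $J_v\sigma_v$. Its entries are the integrals, with respect to $\sigma_v$, of the Lagrange polynomials of the grid in $Q_v$. For a leaf, $m_v$ is an affine function of $(y_{v,x})_x$. For any other node, $m_v$ is a linear function of $(m_{v'})_{v'\prec v}$, because $J_{v'}$ preserves integrals on $\Pi$.

For $|v|<T$, factorise as $G_v^\top G_v$ the Gram matrix, for $E_{h_{|v|}}$, of the grid points of the children of $v$. This costs $O(b^{3d})$. With $t_v=G_v(m_{v'})_{v'\prec v}$, we have
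$$S(y)=\sum_{|v|<T}\|t_v\|_2^2.$$
Since $\sigma_v$ is carried by $Q_v$, we have $|J_v\sigma_v|\le c|\sigma_v|$. By (3) and (6), there is thus a constant $U\geq1$ such that every coordinate of every $m_v$ and $t_v$ lies in $[-U/2,U/2]$ for admissible $y$.

Let $N_1=Ce^{O(\sqrt L)}$ be the total number of coordinates of the $t_v$. Let $i_0\geq0$ be the smallest integer for which $\theta=U2^{-i_0}$ satisfies $N_1\theta^2\le\eta/\Lambda$, so that $i_0=O(\log(C/\varepsilon))$. Let $q$ be the piecewise linear interpolant of $t^2$ at $0$ and at the points $\pm U2^{-i}$, $0\le i\le i_0$. Then
$$t^2\le q(t)\le2t^2+\theta^2\quad\text{on }[-U,U].$$
Define $\widetilde S(y)$ as the sum of $q(t)$ over all coordinates $t$ of all the $t_v$. It satisfies (8).

Let $\lambda_i\ge\theta$ and $\beta_i>0$ be the lengths and slopes of the pieces of $q$ on $[0,U]$. The slopes increase, so
$$q(t)=\min\Big\{\sum_i\beta_i(t_i^++t_i^-):\ t=\sum_i(t_i^+-t_i^-),\ 0\le t_i^\pm\le\lambda_i\Big\}.$$
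The minimisation in Algorithm 1 is therefore a linear program. Its variables are the $y_{v,x}\in[0,1]$, the $m_v\in[-U,U]^D$ and the $t_i^\pm$, and they number $Ce^{O(\sqrt L)}\log(C/\varepsilon)$. Its rows are the mass constraint in (5) and, for each node $v$, the $O(b^d)$ equations that define $m_v$ and $t_v$. We call the latter the rows of $v$. The $y$-part of a feasible point within $\eta$ of the optimum meets the requirement of the algorithm.

*(iii) The hypotheses of Lemma 3.* For the rank, consider a vanishing linear combination of rows. The columns $t_i^\pm$ force the coefficients of the rows defining the $t_v$ to vanish. The columns $m_v$, taken from the roots downwards, do the same for the rows defining the $m_v$. Only the mass row remains, and it is nonzero. The matrix thus has full row rank.

For the treewidth, attach to each node $v$ a bag containing the rows of $v$, the rows of its parent and the mass row. Join the bags as in the forest, and link the roots by a path. The nonzero entries of a column $y_{v,x}$, of a column of $m_v$, or of a column belonging to $t_v$ all lie in the bag of $v$. A row of $v$ lies exactly in the bags of $v$ and its children, and the mass row lies in all bags. This is a tree decomposition of width $O(b^d)=e^{O(\sqrt L)}$.

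For the interior point, take $y_{v,x}=1/C$, the corresponding $m_v$, and $t_i^\pm=\lambda_i(1\pm t/U)/2$. This point is feasible, and its distance to each bound is at least $\min\{1/C,\theta/4\}$.

Consequently $1/r$, $R$, $\|\mathbf c\|_2$ and $1/\eta$ are at most $(C/\varepsilon)^c$. By Lemma 3, each linear program is solved to accuracy $\eta$ within the bound (9). Multiplying by the number of iterations changes only the constant $c$.

*(iv) The potentials.* Each iteration needs one product with $\mathbf K_C$. For a Matérn kernel, Lemma 4 computes it accurately enough within the bound (9). Since $\mathscr X_C\subset\mathbb R^d$ is arbitrary, a dilation reduces any range to one. ∎

*Proof of Theorem 2.* By construction, $\xi_n=\sum_{Q\in\mathcal P_n}\xi^Q$, where $\mathcal P_n$ is a family of disjoint dyadic cubes covering the support of $\xi$. Each of these cubes has depth $H$ or equals $Q_i$ for some $i>n$. The atoms of $\xi^Q$ are among the at most $m$ atoms of the measures attached to its children. This gives the assertions on supports and weights.

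The positive measures $\xi^Q$ and $\xi|_Q$ have the same integrals on $\Pi$. The Sobolev embedding and the Bramble–Hilbert lemma (Dupont and Scott, 1980) give, for $f\in H^s$,
$$\Big|\int f\,d(\xi^Q-\xi|_Q)\Big|\le2\,\xi(Q)\inf_{p\in\Pi}\|f-p\|_{L^\infty(Q)}\le c\,e(Q)^{1/2}|f|_{H^s(Q)}.$$
Here $|f|_{H^s(Q)}$ is the top-order Sobolev–Slobodeckij seminorm, and $\sum_{Q\in\mathcal P_n}|f|_{H^s(Q)}^2\le c\|f\|_{H^s}^2$. By duality and (4),
$$\mathcal E_K(\xi_n-\xi)\le c\sum_{Q\in\mathcal P_n}e(Q).$$
The cubes of depth $H$ contribute at most $2^{-2\nu H}\le\varepsilon$ to this sum. Since $\int g\,d(\xi_n-\xi)=0$, the linear term in (1) is at most $4\varepsilon$. Hence
$$\Delta_C(\xi_n)\le c\Big(\varepsilon+\sum_{i>n}e(Q_i)\Big).\tag{19}$$

For $0<\tau\le1$, at most $\min\{2^{jd},\tau^{-1/2}2^{-j\nu}\}$ cubes of depth $j$ have $e(Q)\ge\tau$. Summing over $j$ gives at most $c\,\tau^{-d/(2d+2\nu)}$ cubes. Thus $e(Q_i)\le c\,i^{-2-2\nu/d}$. Since $1+2\nu/d=2s/d$, (19) gives (10).

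For (11), call a listed cube *free* if its concentric half-open triple contains no atom of $\xi'$. Each atom excludes at most $3^d$ cubes of each depth, so at most $n$ listed cubes are not free. The list is sorted by decreasing score, and therefore
$$\sum_{i>n}e(Q_i)\le\Sigma:=\sum_{Q\text{ free}}e(Q).$$
Let $\chi_Q\ge0$ be rescaled copies of one smooth function, equal to one on $Q$ and supported inside its triple. Put
$$f=\sum_{Q\text{ free}}\xi(Q)\,\ell(Q)^{2\nu}\chi_Q .$$
This function vanishes at the atoms of $\xi'$, and $\xi$ is positive, so $\int f\,d(\xi-\xi')\ge\Sigma$.

We bound $\|f\|_{H^s}$ by the usual almost-orthogonality argument for smooth atoms (Frazier and Jawerth, 1985). Let $f_j$ and $\Sigma_j$ be the contributions of depth $j$. Bounded overlap gives $\|f_j\|_{H^t}\le c\,2^{j(t-s)}\Sigma_j^{1/2}$ for $t=0$ and $t=2k$, hence also for $t=2s$. For $i\le j$,
$$|\langle f_i,f_j\rangle_{H^s}|\le\|f_i\|_{H^{2s}}\|f_j\|_{L^2}\le c\,2^{-s(j-i)}(\Sigma_i\Sigma_j)^{1/2}.$$
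Summing gives $\|f\|_{H^s}^2\le c\,\Sigma$. By duality and (2),
$$\Sigma\le c\,\mathcal E_K(\xi-\xi')\le c\,\big[\varepsilon+\mathcal E_K(\xi'-\xi_*^C)\big].$$
Together with (19), this proves (11). ∎

*Proof of Theorem 3.* Let $W(\xi,\xi')$ be the minimum of $\int\rho^2\,d\pi$ over the couplings $\pi$ of two probability measures $\xi$ and $\xi'$. Define
$$u_N=\sup_{\xi,\xi'}\Big[W(\xi,\xi')-\frac N2\,\mathcal E_K(\xi-\xi')\Big],\qquad v_N=\sup_Y\frac1{|Y|}\sum_{x\in Y}\ \min_{x'\in Y\setminus\{x\}}\rho^2(x,x').$$
The first supremum is over all pairs of probability measures on the compact space. The second is over its finite subsets with more than $(N+1)/2$ points.

Consider iteration $t$. The measure $\xi_t$ has at most $N$ atoms. Let $G_x\geq0$ be the decrease of $\Delta_C$ in step 2 when $x$ is drawn. Testing $\alpha=\min\{w_x,1/N\}$ in (1) gives, for every candidate $x'$,
$$2[g_{\xi_t}(x)-g_{\xi_t}(x')]\le G_x(N+1/w_x)+\rho^2(x,x')/N.$$
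Integrate this against an optimal coupling of $\xi_t$ and $\xi_*^C$, and use both sides of (2):
$$\Delta_C(\xi_t)\le\sum_xG_x(Nw_x+1)+\frac{W(\xi_t,\xi_*^C)}N\le2N\,\mathsf E[G_x\mid\xi_t]+\frac{u_N}N+\frac{\Delta_C(\xi_t)}2 .$$

In step 3, let $w$ and $w'$ be the two weights being merged. Average the move of $w$ and the move of $w'$ with coefficients $w'/(w+w')$ and $w/(w+w')$. The linear terms in (1) cancel, so the better move increases $\Delta_C$ by at most $ww'\rho^2$. More than $(N+1)/2$ atoms are light, so the expected increase is at most $4v_N/N^2$.

Since $N\le(t+11)/12$, the numbers $d_t=\mathsf E\,\Delta_C(\xi_t)$ satisfy
$$d_{t+1}\le\Big(1-\frac3{t+11}\Big)d_t+\frac{u_N+4v_N}{N^2}.$$
It follows that, with an absolute constant $c$,
$$d_n\le\frac c{n^3}\Big(d_1+\sum_{t<n}t\,\big(u_{\lceil t/12\rceil}+v_{\lceil t/12\rceil}\big)\Big).\tag{20}$$

Both $W$ and $\mathcal E_K(\xi-\xi')$ are continuous on the weakly compact set of pairs of probability measures. As $K$ is characteristic, $W$ vanishes wherever the energy does. Hence $u_N\to0$. Also $v_N\to0$, because in a finite partition into cells of small $\rho$-diameter, at most one point per cell has no neighbour in its cell. So (20) gives $d_n=o(1/n)$.

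For a Sobolev kernel, the embedding of $H^s$ in the Hölder space of order $a$ gives $\rho^2(x,x')\le c|x-x'|^{2a}$. The open balls centred at the points of $Y$, with radii half the nearest-neighbour distances, are disjoint. Comparing volumes and applying Jensen's inequality gives $v_N\le cN^{-2a/d}\le cN^{-a/(s-a)}$.

Let $W_1$ be the Euclidean Wasserstein distance. Mollification approximates a compactly supported Lipschitz function to within $O(h)$ by a function of $H^s$ norm $O(h^{1-s})$, since $s>1$. Kantorovich duality therefore gives $W_1\le c\,(h+h^{1-s}\mathcal E_K^{1/2})$ for $0<h\le1$, and so $W_1\le c\,\mathcal E_K^{1/(2s)}$. Since $2a\le1$,
$$W\le c\,W_1^{2a}\le c\,\mathcal E_K^{a/s},$$
which gives $u_N\le cN^{-a/(s-a)}$. Finally $a/(s-a)<2$, so (20) yields $d_n\le c\,n^{-s/(s-a)}$. ∎
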